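# Infinitely Many Indexability Reversals in Three-State Collapsing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a collapsing bandit, an arm reveals its hidden state only when it is played. The arm is indexable if raising the subsidy for passivity never turns the optimal action from passive back to active. We call such a turn a reversal. Meshram, Krishna and Kaza proposed the indexability criterion $\beta^2D\le 2(1-\beta)$ for three-state arms, where $\beta$ is the discount factor and $D$ is a discrepancy between active and passive belief updates. We show that the criterion is not sufficient. For every $\beta>1/2$, there is a three-state arm with TP2 transitions, monotone rewards and arbitrarily small discrepancy in which one initial belief has infinitely many reversals.

The same inequality is nevertheless an exact boundary for a weaker property. Let $D$ bound the $\ell_1$ distance between any active and any passive transition row. Then all three-state arms, monotone or not, have finitely many reversals at their post-activation beliefs if and only if $\beta^2D\le2(1-\beta)$. For monotone TP2 arms that also meet the authors' threshold-policy condition, three states allow only finitely many reversals at each belief, although $J$ reversals can occur whenever $\beta^J>1/2$. With four states and any $\beta>1/2$, there is an open set of such arms, each having a belief with infinitely many reversals.

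## I. Introduction

Planners in health outreach, channel access and monitoring often learn the condition of a process only by spending a scarce resource on it. Collapsing bandits model this situation [3], [4]. The usual scheduling rule is the index policy of Whittle [2]. It pays an arm a subsidy $\lambda$ for resting and ranks beliefs by the subsidy at which resting becomes optimal. The ranking presupposes indexability, that is, a single change of optimal action at each belief.

Meshram, Krishna and Kaza [1] study arms with three hidden states. Their Lemma 6 and Theorem 4 together assert that an arm is indexable whenever

$$\beta^2D_{\Gamma,\tau}\le 2(1-\beta).\tag{1}$$

Here $D_{\Gamma,\tau}\in[0,2]$ compares the beliefs that follow the two actions. In particular, every three-state arm would be indexable for $\beta\le(\sqrt5-1)/2$, beyond the classical range $\beta\le1/2$.

This paper asks what such conditions can actually guarantee. We count the returns from passive to active at a fixed belief, and find that the count can be infinite under (1).

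### A. Related Work

Liu and Zhao [3] proved indexability for two-state arms with action-independent transitions. Mate et al. [4] treated action-dependent transitions under threshold conditions. For more states, the range $\beta\le1/2$ is established by Liu [5] for action-independent transitions. Akbarzadeh and Mahajan [6] give related conditions for general arms. Threshold conditions for collapsing arms with any number of states appear in [9], where monotonicity in the subsidy is left open.

Non-indexable arms are known. A fully observed three-state example is shown in [8]. For a fully observed finite arm, the value is piecewise linear in the subsidy with finitely many pieces [6, Lemma 1], so there are only finitely many reversals. Closest to our work, Liu and Jia [7] give a non-indexable state-revealing arm with three hidden states. Their example has passive trajectories of period two, so only finitely many waiting times compete. We know of no earlier collapsing arm with infinitely many reversals, and of no earlier criterion for finiteness.

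Describing the value through passive waiting times is standard; see [3], [5]. Lemma 1 is a version of that description. Assumptions 1 and 2 and both discrepancy parameters come from [1].

### B. Our Contributions

1. For every $\beta>1/2$, we construct a three-state arm with TP2 transitions, monotone rewards and arbitrarily small discrepancy that has infinitely many reversals at one initial belief (Theorem 1). Hence no positive bound on the discrepancy extends the range $\beta\le1/2$.
2. We determine when three-state arms, without monotonicity assumptions, can oscillate infinitely often at a post-activation belief. The exact boundary is (1), with the maximum row discrepancy in place of $D_{\Gamma,\tau}$ (Theorem 2).
3. For monotone TP2 arms with three states that meet the threshold-policy condition of [1], every belief has finitely many reversals. If $\beta^J>1/2$, there can still be $J$ of them, at arbitrarily small discrepancy (Theorem 3).
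4. With four states and $\beta>1/2$, the same assumptions allow infinitely many reversals on an open set of arms (Theorem 4).

Section II gives the model and Section III the single-arm tools. Sections IV and V state the results, Section VI gives a numerical example, and Section VII concludes. The longer proofs are in the appendices.

## II. Mathematical Model

An arm has hidden states $0,\dots,K-1$. In the theorems $K=3$, except that $K=4$ in Theorem 4. Beliefs are row vectors and functions of the state are column vectors. We write $\mathbf 1$ for the all-ones column and $e_s$ for the unit columns.

Action $0$ is passive and action $1$ is active. Action $a$ has transition matrix $P^a$ and reward vector $r^a$. We abbreviate $P^0$ to $P$, so $P^n$ with a variable exponent denotes a power of the passive matrix. Activation reveals the state $s$, and the next belief is then $\Gamma_s$, row $s$ of $P^1$. For $\beta\in(0,1)$ and subsidy $\lambda\in\mathbb R$,

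$$Q^\lambda(\omega,0)=\omega r^0+\lambda+\beta V^\lambda(\omega P),\qquad Q^\lambda(\omega,1)=\omega r^1+\beta\sum_s\omega_sV^\lambda(\Gamma_s),$$

and $V^\lambda$ is the larger of the two. Put $\Delta(\omega,\lambda)=Q^\lambda(\omega,0)-Q^\lambda(\omega,1)$. The arm is *indexable* if the sets $\{\omega:\Delta(\omega,\lambda)\ge0\}$ increase with $\lambda$.

**Definition 1 (Reversals).** A belief $\omega$ has *at least $J$ reversals* if there are subsidies $\lambda_1<\lambda_1'<\dots<\lambda_J<\lambda_J'$ with
$$\Delta(\omega,\lambda_i)>0>\Delta(\omega,\lambda_i'),\qquad 1\le i\le J.$$
It has *infinitely many reversals* if this holds for every $J$.

The inequalities are strict, so one reversal excludes indexability under any tie-breaking rule.

**Definition 2 (Waiting times).** Let $T(\omega,\lambda)=\min\{n\ge0:\Delta(\omega P^n,\lambda)<0\}$, with $\min\emptyset=\infty$. Put $T_s(\lambda)=T(\Gamma_s,\lambda)$.

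The numbers $T_s(\lambda)$ specify an optimal policy from the first activation onward. For an indexable arm, each set $\{\lambda:T_s(\lambda)=n\}$ is an interval. Single points count as intervals.

The discrepancy parameters of [1] are

$$D_{\Gamma,\tau}=\sup_\omega\sum_s\omega_s\|\Gamma_s-\omega P\|_1,\qquad d_{01}=\max_{i,j}\|P^1_{i,\cdot}-P^0_{j,\cdot}\|_1 .$$

Convexity of the norm gives $D_{\Gamma,\tau}\le d_{01}\le2$.

**Assumption 1 (Monotone TP2 arm).** The vectors $r^0$, $r^1$ and $d=r^0-r^1$ are nondecreasing. Both transition matrices are TP2, meaning that all their $2\times2$ minors are nonnegative.

Define
$$m_d=\min_s(d_{s+1}-d_s),\qquad L_R=\tfrac12\max_a\operatorname{span}(r^a),\qquad D_\Gamma=\max_{i,j}\|\Gamma_i-\Gamma_j\|_1 .$$
Let $c=\max\{\delta(P),D_\Gamma/2\}$, where $\delta(P)$ is the Dobrushin coefficient.

**Assumption 2 (Threshold margin).** $m_d\ge \beta L_RD_\Gamma/(1-\beta c)$.

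By [1, Theorem 1], a three-state arm satisfying both assumptions has a threshold-type optimal policy at every subsidy.

## III. Single-Armed Restless Bandit

We measure values relative to resting forever. Define

$$h=(I-\beta P)^{-1}r^0,\qquad g=-d+\beta(P^1-P)h,\qquad U^\lambda(\omega)=V^\lambda(\omega)-\omega h-\frac{\lambda}{1-\beta}.$$

Put $U_s(\lambda)=U^\lambda(\Gamma_s)$ and $u_s(\lambda)=g_s-\lambda+\beta U_s(\lambda)$.

**Lemma 1 (Waiting-time form).**

1. With the term $n=\infty$ read as zero,
$$U^\lambda(\omega)=\max_{0\le n\le\infty}\beta^n\omega P^nu(\lambda),\qquad \Delta(\omega,\lambda)=\beta U^\lambda(\omega P)-\omega u(\lambda).\tag{2}$$
The largest maximizer is $T(\omega,\lambda)$.
2. The vector $u(\lambda)$ is the unique solution of
$$u_s=g_s-\lambda+\beta\max_{0\le n\le\infty}\beta^n\Gamma_sP^nu.\tag{3}$$
It depends continuously on $\lambda$ and on the arm.
3. In $\lambda$, the function $U^\lambda(\omega)$ is convex with slopes in $[-\frac1{1-\beta},0]$, and $u_s$ is convex with slopes in $[-\frac1{1-\beta},-1]$. Moreover $\Delta(\omega,\lambda)-\lambda$ is uniformly bounded.
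4. Given the transition matrices and any vectors $f,h$, set
$$g_s=f_s-\beta\max_{0\le n\le\infty}\beta^n\Gamma_sP^nf,\qquad r^0=(I-\beta P)h,\qquad r^1=g+(I-\beta P^1)h.\tag{4}$$
The resulting arm has $u(0)=f$.

The proof is in Appendix A. By (2) and part 3, the slopes of $\Delta$ are at least $1-\beta/(1-\beta)$. This recovers the known fact that there are no reversals when $\beta\le1/2$.

Our examples use subsidies near which some waiting times diverge. For $\mu\in(0,1)$ and $x,A>0$, define

$$\Phi(x,A)=\max_{j\in\mathbb Z}\beta^j(x-A\mu^j).$$

This is positive. It is continuous in $(x,A,\mu)$, because locally only finitely many $j$ can attain the maximum.

**Lemma 2 (Long waits).** Suppose $P^n\to\mathbf 1\pi$. Fix $\lambda^*$, let $f=u(\lambda^*)$, and let $-a$ be the left derivative of $u$ at $\lambda^*$. For $x>0$, put $\lambda_N(x)=\lambda^*-x\mu^N/(\pi a)$. If $\Gamma_sP^nf<0$ for all finite $n$ and $\mu^{-n}\Gamma_sP^nf\to-A_s<0$, then
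$$(\beta\mu)^{-N}U_s(\lambda_N(x))\longrightarrow\Phi(x,A_s)\qquad(N\to\infty).$$

The proof is in Appendix A. The next lemma is the source of the oscillation.

**Lemma 3 (Interlacing).** If $\theta\notin\mathbb Z$, then $x\mapsto\Phi(x,A)-\beta^\theta\Phi(x,A\mu^\theta)$ takes both signs.

*Proof.* The two terms are the maxima of $t\mapsto\beta^t(x-A\mu^t)$ over $\mathbb Z$ and over $\theta+\mathbb Z$. If $x=A\mu^{t_0}\ln(\beta\mu)/\ln\beta$, the unique maximizer of this function on $\mathbb R$ is $t_0$. Take $t_0=0$ and then $t_0=\theta$. ∎

To make this oscillation decide the optimal action, we cancel the larger terms of $\Delta$. Put

$$\kappa=\frac{1-\beta}{\beta},\qquad k=k(\omega)=\omega(I-\beta P)-(1-\beta)\Gamma_0 .$$

Then $k\mathbf 1=0$, and $\kappa<1$ exactly when $\beta>1/2$.

**Lemma 4 (Cancellation).** Suppose that $\beta\gamma'\le\gamma$ entrywise for all $\gamma,\gamma'$ among the rows of $P^0$ and $P^1$. Suppose also that at subsidy $\lambda^*$:

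- $\Delta(\omega,\lambda^*)=0$;
- $U_s(\lambda^*)=0$ for $s\ge1$;
- activation is optimal, possibly with a tie, at $\Gamma_0$ and at $\omega P$.

Then for all $\lambda\le\lambda^*$,
$$-\frac{\Delta(\omega,\lambda)}{\beta}=(\kappa+k_0)\,\Gamma_0\bigl(u(\lambda)-u(\lambda^*)\bigr)+\sum_{s\ge1}k_sU_s(\lambda).\tag{5}$$

*Proof.* Let $\gamma$ be $\Gamma_0$ or $\omega P$. Then $\gamma$ and all $\gamma P^n$ are convex combinations of rows, so $\beta^n\gamma P^n\le\gamma$. Since $u(\lambda)-u(\lambda^*)\ge0$, the term $n=0$ remains maximal in (2) for $\lambda\le\lambda^*$. Thus $U_0=\Gamma_0u$ and $U^\lambda(\omega P)=\omega Pu$. Consequently
$$-\Delta(\omega,\lambda)=ku+(1-\beta)\Gamma_0u=kg+\beta(\kappa+k_0)\Gamma_0u+\beta\sum_{s\ge1}k_sU_s .$$
Subtract the same identity at $\lambda^*$. ∎

## IV. Reversals and the Discrepancy Condition

### A. Arbitrary Initial Beliefs

**Theorem 1 (Infinitely many reversals).** Let $\beta\in(1/2,1)$ and $\varepsilon>0$. There is a three-state arm with positive transition matrices that satisfies Assumption 1 and $D_{\Gamma,\tau}\le d_{01}<\varepsilon$, and in which some interior belief has infinitely many reversals.

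The proof is in Appendix B. We choose the belief so that $k_0=-\kappa$, which removes the first term of (5). The advantage of passivity is then a weighted difference of $U_1$ and $U_2$. The waiting times behind these two values diverge out of phase, and Lemma 3 applies.

**Remark 1 (Comparison with [1]).** For small $\varepsilon$ the arm satisfies (1). So (1) does not imply indexability, and neither does $\beta\le(\sqrt5-1)/2$. The step that fails is [1, Lemma 6], which asserts that $\partial_\lambda V^\lambda(\omega)$ is Lipschitz in $\omega$. Its proof compares beliefs with the same first activation time, but the derivative can jump between such regions. For example, if all transition rows coincide, the derivative is a constant plus the indicator of $\{\omega d+\lambda>0\}$, away from ties. Theorem 4 of [1], read as conditional on the Lipschitz bound, is not contradicted.

**Remark 2.** The subsidy problem is itself a two-armed problem, with exactly one play per slot and a second arm that pays $\lambda$ when played. Theorem 1 says that, as this competitor improves, the unique optimal first choice can change infinitely often.

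### B. Post-Activation Beliefs

The belief in Theorem 1 need not be reachable after an activation. For the waiting times $T_s$, which govern all later decisions, discrepancy does matter.

**Theorem 2 (Exact boundary).** Let $\beta\in(0,1)$ and $D\in[0,2]$.

1. Suppose $\beta^2D\le2(1-\beta)$. For every three-state arm with $d_{01}\le D$, each set $\{\lambda:T_s(\lambda)=n\}$ is a finite union of intervals. In particular, each $\Gamma_s$ has finitely many reversals.
2. Suppose $\beta^2D>2(1-\beta)$. There is a three-state arm with $d_{01}\le D$ in which $\Gamma_0$ has infinitely many reversals, and $T_0(\lambda)$ alternates infinitely often between $0$ and $1$.

Part 1 needs neither Assumption 1 nor Assumption 2. The arm in part 2 is not TP2. The proof is in Appendix D. Taking $D=2$ gives an exact meaning to the constant in [1].

**Corollary 1.** All three-state arms with discount factor $\beta$ have finitely many reversals at their post-activation beliefs if and only if $\beta\le(\sqrt5-1)/2$.

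## V. Reversals under the Threshold Condition

We now add Assumption 2 and again consider all beliefs.

**Theorem 3 (Three states).**

1. Let a three-state arm satisfy Assumptions 1 and 2. For every belief $\omega$, the real line splits into finitely many intervals on each of which $\Delta(\omega,\cdot)$ has constant sign.
2. Let $J\ge1$ be an integer with $\beta^J>1/2$, and let $\varepsilon>0$. There is a three-state arm with $P^0=P^1$ that satisfies Assumptions 1 and 2 and $d_{01}<\varepsilon$, and in which some belief has at least $J$ reversals.

The worst-case count therefore grows at least like $(\ln2)/(1-\beta)$ as $\beta\to1$. At $\beta=0.99$, the discount factor used in the simulations of [1], part 2 gives an arm with at least 68 reversals.

**Theorem 4 (Four states).** Let $\beta\in(1/2,1)$ and $\varepsilon>0$. There is a nonempty open set of four-state arms $(P^0,P^1,r^0,r^1)$ such that every arm in it satisfies Assumptions 1 and 2 and $d_{01}<\varepsilon$, and has a belief with infinitely many reversals. The set contains arms with $P^0=P^1$.

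Theorem 3(1) is proved in Appendix E. Theorem 3(2) and Theorem 4 are proved in Appendix F.

**Remark 3.** If $P^0=P^1$, then $g=-d$, so $\Delta$ depends on the rewards only through $d$. The passive reward can therefore be set to zero. After relabelling the states and shifting the subsidy, these examples also belong to the model of [5], [7].

## VI. Numerical Example

The following arm can be checked by hand. Take $\beta=4/5$, $r^0=0$, $r^1=\frac1{16}(11,-5,0)^\top$, and

$$P^0=\begin{bmatrix}9/20&11/20&0\\1/4&3/4&0\\5/16&11/16&0\end{bmatrix},\qquad P^1=\begin{bmatrix}0&0&1\\7/24&17/24&0\\0&1&0\end{bmatrix}.$$

It has the form (9) of Appendix D, with $\zeta=1$, $\mu=1/5$, $A_2=5/16$ and $A_1=A_2/15$. By (10), for $\lambda<0$ the sign of $\Delta(\Gamma_0,\lambda)$ is that of $\frac{11}{16}U_1-U_2$. Lemma 2 gives the limit of $U_2/U_1$ along $\lambda_N(xA_2)$.

| $x$ | $\Phi(x,1)$ | $\Phi(x,1/15)$ | limit of $U_2/U_1$ | optimal action for large $N$ |
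|---|---|---|---|---|
| $21/5$ | $16/5$ | $29/6$ | $96/145<11/16$ | passive |
| $7$ | $6$ | $25/3$ | $18/25>11/16$ | active |

Both sequences of subsidies increase to $0$. Hence the optimal action after observing state $0$ changes infinitely often.

## VII. Conclusion

For $\beta>1/2$, small discrepancy, TP2 transitions and monotone rewards do not ensure that a three-state arm changes its optimal action finitely often at each belief. The threshold margin restores finiteness for three states, though not indexability, and it does not do so for four. The inequality $\beta^2d_{01}\le2(1-\beta)$ is the exact worst-case condition for finiteness at the post-activation beliefs of three-state arms.

These results concern the structure of optimal policies. The accumulating reversals shrink geometrically in size, and we do not claim that they cause a large loss of reward. We leave open whether the count in Theorem 3 is always $O(1/(1-\beta))$.

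## References

[1] R. Meshram, A. Krishna and K. R. Kaza, "Whittle index policy for three state collapsing bandits," arXiv:2610.36733, 2026.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[4] A. Mate, J. A. Killian, H. Xu, A. Perrault and M. Tambe, "Collapsing bandits and their application to public health interventions," *NeurIPS*, 2020.

[5] K. Liu, "Relaxed indexability and index policy for partially observable restless bandits," *Management Science*, vol. 71, no. 12, 2025.

[6] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index," arXiv:2008.06111.

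[7] K. Liu and Q. Jia, "A $t$-step boundary approximation and policy-evaluation index for partially observable restless bandits," arXiv:2608.24167, 2026 (the version with this title).

[8] N. Gast, B. Gaujal and K. Khun, "Testing indexability and computing Whittle and Gittins index in subcubic time," arXiv:2203.05207.

[9] A. Krishna, R. Meshram and K. R. Kaza, "Optimal threshold type policies for partially observable restless bandits," arXiv:2609.13886, 2026.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Subtracting $\omega h+\lambda/(1-\beta)$ from the two action values leaves $\beta U^\lambda(\omega P)$ and $\omega u$. Hence $U^\lambda(\omega)=\max\{\omega u,\beta U^\lambda(\omega P)\}$. Iterating this identity gives (2), since $U^\lambda$ is bounded. The inequality $\Delta(\omega P^n,\lambda)<0$ says that term $n$ exceeds every later term. This identifies $T$ as the largest maximizer.

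Equation (3) follows from (2). Its right side is a $\beta$-contraction in the maximum norm and is continuous in the data. This proves part 2. Part 4 follows by substituting $u=f$ and $\lambda=0$.

Finally, $V^\lambda(\omega)$ is a supremum of affine functions of $\lambda$ with slopes in $[0,1/(1-\beta)]$. It differs from $\max\{\lambda,0\}/(1-\beta)$ by a uniformly bounded amount. These two facts give part 3. ∎

**Lemma 2.** Write $u(\lambda_N(x))=f+x\mu^Na_N/(\pi a)$. Then $a_N\to a$, and the entries of $a_N$ lie in $[1,1/(1-\beta)]$. After division by $(\beta\mu)^N$, term $n=N+j$ of (2) at $\Gamma_s$ equals
$$\beta^j\Bigl(x\,\frac{\Gamma_sP^{N+j}a_N}{\pi a}+\mu^{-N}\Gamma_sP^{N+j}f\Bigr).$$
For fixed $j$, this tends to $\beta^j(x-A_s\mu^j)$.

Let $A'=\inf_n(-\mu^{-n}\Gamma_sP^nf)$, which is positive. For all $N$ and $j\ge-N$, the term is at most $\beta^j(x/(1-\beta)-A'\mu^j)$. This bound is negative for all sufficiently negative $j$, and it tends to zero as $j\to\infty$. Since $\Phi(x,A_s)>0$, only a fixed finite set of $j$ matters for large $N$. The maxima therefore converge. ∎

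## Appendix B: Proof of Theorem 1

Given a positive probability vector $\pi$, write $\langle y,z\rangle=\sum_i\pi_iy_iz_i$ and $\|y\|^2=\langle y,y\rangle$. Let $y^\dagger$ be the row vector $(\pi_iy_i)_i$.

**Step 1: Transitions and belief.** Choose $\pi$ with $\pi_0>\kappa$. Choose $\eta\in(0,\kappa\pi_1/\pi_0)$ such that $\eta/(\kappa+\eta)$ is not an integer power of $\beta$. Define $v$ by
$$v^\dagger=(-\kappa,-\eta,\kappa+\eta).$$
Then $\pi v=0$ and $-1<v_0<v_1<0<v_2$. Let $f\ne0$ be orthogonal to $\mathbf 1$ and $v$, and so small that $\tilde v=v-f$ is strictly increasing.

For small $\sigma>0$, put $\mu=\sigma^3$ and
$$P=\mathbf 1\pi+\sigma^2\frac{vv^\dagger}{\|v\|^2}+\mu\frac{ff^\dagger}{\|f\|^2},\qquad \Gamma_s=\pi+\xi_s\tilde v^\dagger,\qquad \xi=\sigma(-1,\mu^\theta,1)^\top,$$
where $\theta$ is chosen next. For $\omega=\pi+tv^\dagger$ we have
$$k=t(1-\beta\sigma^2)v^\dagger+(1-\beta)\sigma\tilde v^\dagger,$$
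which does not involve $\theta$. Choose $t$ so that $k_0=-\kappa$. As $\sigma\to0$, we get $t\to1$ and $k\to v^\dagger$. In particular, $\omega$ is an interior belief for small $\sigma$.

Now define $\theta$ by $\beta^\theta=-k_1/k_2$. By the choice of $\eta$, it converges to a positive non-integer. Hence $\theta\notin\mathbb Z$ for small $\sigma$, and $\xi/\sigma\to(-1,0,1)^\top$.

**Step 2: Assumption 1.** All rows sum to one and tend to $\pi$. For small $\sigma$, both matrices are therefore positive, $d_{01}<\varepsilon$, and the row condition of Lemma 4 holds. For $i<i'$ and $j<j'$, the minors of $P$ and $P^1$, divided by $\pi_j\pi_{j'}$, are
$$\sigma^2\frac{(v_{i'}-v_i)(v_{j'}-v_j)}{\|v\|^2}+O(\sigma^3)\qquad\text{and}\qquad(\xi_{i'}-\xi_i)(\tilde v_{j'}-\tilde v_j).$$
Both are positive for small $\sigma$.

Choose the rewards by (4), with this $f$ and with $h=Hv$ for a scalar $H>0$. Since $Pv=\sigma^2v$ and $P^1v=\|v\|^2\xi$,
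$$r^0=H(1-\beta\sigma^2)v,\qquad r^1=g+H(v-\beta\|v\|^2\xi),\qquad d=-g+\beta H(\|v\|^2\xi-\sigma^2v).$$
For small $\sigma$, each vector multiplying $H$ is strictly increasing. Fix such a $\sigma$. Since $g$ does not depend on $H$, Assumption 1 holds for large $H$.

**Step 3: Reversals.** We have $u(0)=f$ and $Pf=\mu f$. Thus, for all $n$,
$$\omega P^nf=0,\qquad \Gamma_sP^nf=-\xi_s\|f\|^2\mu^n .$$
By (2), the hypotheses of Lemma 4 hold at $\lambda^*=0$. Therefore
$$\Delta(\omega,\lambda)=-\beta k_2\bigl(U_2(\lambda)-\beta^\theta U_1(\lambda)\bigr),\qquad\lambda\le0.$$
Lemma 2 applies with $A_2=\sigma\|f\|^2$ and $A_1=A_2\mu^\theta$. By Lemma 3, $\Delta(\omega,\cdot)$ is positive along one sequence increasing to $0$ and negative along another. Interleaving subsequences gives infinitely many reversals. ∎

## Appendix C: Local Structure in the Subsidy

Fix $\lambda^*\in\mathbb R$ and one side of it. *Eventually* means for all $\lambda\ne\lambda^*$ on that side and sufficiently close to $\lambda^*$. Call a function *tame* if its sign, in $\{-1,0,1\}$, is eventually constant. Monotone functions are tame, and so are finite maxima of tame functions.

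**Lemma 5.** Every belief $\gamma$ is of exactly one of two types.

- *Short:* $T(\gamma,\lambda)$ is eventually bounded, and $\liminf U^\lambda(\gamma)/|\lambda-\lambda^*|>0$.
- *Long:* $T(\gamma,\lambda)\to\infty$, and $U^\lambda(\gamma)=o(|\lambda-\lambda^*|)$.

*Proof.* Let $F(\lambda)=U^\lambda(\gamma)\ge0$. For $T=T(\gamma,\lambda)$, the convex function $\beta^T\gamma P^Tu(\cdot)$ lies below $F$ and touches it at $\lambda$. So $F$ has a subgradient at $\lambda$ in $[-\beta^T/(1-\beta),-\beta^T]$. By convexity, these subgradients converge to the one-sided derivative $F'$ at $\lambda^*$.

If $F'\ne0$, then $T$ is eventually bounded, and $F(\lambda)/|\lambda-\lambda^*|$ tends to $\infty$ or to $|F'|$. If $F'=0$, then $T\to\infty$. This forces $F(\lambda^*)=0$, and hence $F(\lambda)=o(|\lambda-\lambda^*|)$. ∎

Let $\mathcal S$ be the set of states $s$ for which $\Gamma_s$ is short, and let $\mathcal L$ be its complement. Choose integers $n_s$ and a sequence $\lambda_i\to\lambda^*$ on the given side such that $T_s(\lambda_i)=n_s$ for all $s\in\mathcal S$. Let $M$ have row $\beta^{n_s+1}\Gamma_sP^{n_s}$ for $s\in\mathcal S$, and zero rows otherwise. Define
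$$\hat u(\lambda)=(I-M)^{-1}\Bigl(g-\lambda\mathbf 1+\beta\sum_{s\in\mathcal L}U_s(\lambda)e_s\Bigr).$$
Then $\hat u(\lambda_i)=u(\lambda_i)$. For a row vector $w$ and $z=w(I-M)^{-1}$,
$$w\hat u=zg-\lambda z\mathbf 1+\beta\sum_{s\in\mathcal L}z_sU_s .\tag{6}$$

**Lemma 6.** Let $K=3$ and $w\mathbf 1\ne0$, and suppose that $w\hat u$ is not tame. Then $\mathcal S$ consists of one state $s$, the other two coordinates of $z$ have strictly opposite signs, and
$$z\mathbf 1=zg=0,\qquad \beta^{n_s+1}z_s=-w\mathbf 1.\tag{7}$$

*Proof.* The sum in (6) is $o(|\lambda-\lambda^*|)$. A nonzero affine part would dominate it and make $w\hat u$ tame. Hence $z\mathbf 1=zg=0$. Each $U_s$ is nonincreasing, so the sum is monotone unless two of its coefficients have strictly opposite signs. Thus $|\mathcal L|\ge2$. Finally,
$$0\ne w\mathbf 1=z(I-M)\mathbf 1=-\sum_{s\in\mathcal S}\beta^{n_s+1}z_s,$$
so $\mathcal S$ is nonempty and (7) holds. ∎

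**Lemma 7.** For $s\in\mathcal S$ and finite $m\ne n_s$, put
$$w_{s,m}=\beta^{n_s}\Gamma_sP^{n_s}-\beta^m\Gamma_sP^m.\tag{8}$$
If every $w_{s,m}\hat u$ is tame, then eventually $u=\hat u$ and $T_s=n_s$ for all $s\in\mathcal S$.

*Proof.* Let $\bar n$ be an eventual bound on $T_s$ for all $s\in\mathcal S$. At each $\lambda_i$ we have $w_{s,m}\hat u\ge0$, strictly so if $m>n_s$. By tameness, these inequalities hold eventually for all $m\le\bar n$. Then both $u$ and $\hat u$ solve
$$y_s=g_s-\lambda+\beta\max_{m\le\bar n}\beta^m\Gamma_sP^my\quad(s\in\mathcal S),\qquad y_s=g_s-\lambda+\beta U_s(\lambda)\quad(s\in\mathcal L).$$
The right side is a contraction, so $u=\hat u$. The strict inequalities make $n_s$ the largest maximizer. ∎

## Appendix D: Proof of Theorem 2

**Part 1.** Fix $\lambda^*$ and a side, and suppose that some $w_{s,m}\hat u$ is not tame. Write $n=n_s$ and $\gamma_j=\Gamma_sP^j$. Since $w_{s,m}\mathbf 1=\beta^n-\beta^m\ne0$, Lemma 6 gives $\mathcal S=\{s\}$ and $\beta^{n+1}z_s=\beta^m-\beta^n$. Hence
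$$z=w_{s,m}+zM=\beta^m(\gamma_n-\gamma_m).$$
It follows that
$$|(\gamma_n-\gamma_m)_s|=|\beta^{-n-1}-\beta^{-m-1}|\ge\frac{1-\beta}{\beta^2}.$$
The three coordinates of $\gamma_n-\gamma_m$ sum to zero, and the other two have strictly opposite signs. Therefore
$$\frac{2(1-\beta)}{\beta^2}<\|\gamma_n-\gamma_m\|_1\le\|\Gamma_s-\Gamma_sP^{|n-m|}\|_1\le d_{01}.$$
The middle inequality holds because $P$ does not increase $\ell_1$ distances. The last holds because $\Gamma_sP^{|n-m|}$ is a convex combination of rows of $P$. This contradicts the hypothesis.

By Lemmas 5 and 7, on each side of every $\lambda^*$, each $T_s$ is eventually constant or tends to infinity. For finite $n$, membership in $\{T_s=n\}$ is thus eventually constant. By Lemma 1(3), $T_s=0$ for very negative $\lambda$ and $T_s=\infty$ for large $\lambda$. Compactness now shows that $\{T_s=n\}$ is a finite union of intervals.

The set $\{T_s=\infty\}=\{U_s=0\}$ is a half-line. The claim about reversals follows from $\{T_s=0\}=\{\Delta(\Gamma_s,\cdot)<0\}$.

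**Part 2.** Put $y=(1-\beta)/\beta^2$, so that $y<D/2$. Choose $\eta>0$ such that $\zeta=y+\eta\le D/2$ and $\eta/\zeta=\beta^\theta$ with $\theta\notin\mathbb Z$. Note that $\theta>0$. Choose $\mu\in(0,\zeta)$, and let
$$\pi=(y,\eta,1-\zeta),\qquad \ell=(1,-1,0),\qquad f=(\eta,-y,0)^\top/\zeta .$$
For $A_1,A_2\in(0,y]$, consider the arm
$$P=\mathbf 1\pi+\mu f\ell,\qquad \Gamma_0=(0,0,1),\qquad \Gamma_s=\pi-A_s\ell\ \ (s=1,2),\qquad r^0=0,\quad r^1=f.\tag{9}$$
Every row is a probability vector with mass at least $1-\zeta$ on state $2$. Hence $d_{01}\le2\zeta\le D$.

Since $\pi f=0$, $\ell\mathbf 1=0$ and $\ell f=1$, we have $P^n\to\mathbf 1\pi$ and
$$\Gamma_0P^nf=0,\qquad \Gamma_sP^nf=-A_s\mu^n\quad(s=1,2).$$
Here $g=f$, so (3) gives $u(0)=f$.

Let $\lambda<0$. Then $\pi u>0$, so activation is strictly optimal at the stationary belief $\pi=\Gamma_0P$. Write $\Delta_0=\Delta(\Gamma_0,\lambda)$ and $\Delta_0^+=\max\{\Delta_0,0\}$. Using $\pi g=g_2=0$, we obtain
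$$\Delta_0=\beta\pi u-u_2,\qquad U_0=u_2+\Delta_0^+,\qquad \pi u-u_2=\beta(yU_0+\eta U_1-\zeta U_2).$$
Substitute the last two identities into the first. The terms in $u_2$ cancel because $\beta^2y=1-\beta$, leaving
$$\Delta_0-(1-\beta)\Delta_0^+=\beta^2(\eta U_1-\zeta U_2).\tag{10}$$
The left side has the sign of $\Delta_0$, and the right side equals $-\beta^2\zeta(U_2-\beta^\theta U_1)$.

Take $A_2=y$ and $A_1=y\mu^\theta$. By Lemmas 2 and 3, $\Delta_0$ takes both signs at negative subsidies arbitrarily close to $0$. At these subsidies $T_0=0$ when $\Delta_0<0$, and $T_0=1$ when $\Delta_0>0$. ∎

## Appendix E: Proof of Theorem 3(1)

A TP2 stochastic matrix has stochastically increasing rows, so it maps monotone vectors to vectors that are monotone in the same direction. Thus $h=\sum_n\beta^nP^nr^0$ and $Ph$ are nondecreasing. Also $\operatorname{span}(h)\le2L_R/(1-\beta c)$. By Assumption 2,
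$$g_{s+1}-g_s\le-m_d+\beta(\Gamma_{s+1}-\Gamma_s)h\le-m_d+\tfrac12\beta D_\Gamma\operatorname{span}(h)\le0 .$$
The contraction in (3) therefore preserves nonincreasing vectors. It follows that $u$ is nonincreasing in the state, and $U_0\ge U_1\ge U_2\ge0$.

Fix $\lambda^*$ and a side. We claim that $w\hat u$ is tame whenever $w\mathbf 1\ne0$. Suppose not. Lemma 6 gives $|\mathcal S|=1$, and Lemma 5 together with the ordering of the $U_s$ gives $\mathcal S=\{0\}$. In particular $g$ is not constant, since a constant $g$ would give $U_0=U_1=U_2$.

By Lemma 6, both $z_0$ and $z_2$ are nonzero, and (7) gives
$$z_0(g_0-g_1)=z_2(g_1-g_2).$$
The two differences are nonnegative and not both zero. Hence both are positive, and $z_0z_2>0$. Now (6) becomes
$$w\hat u=-\beta\bigl(z_0U_1+z_2(U_1-U_2)\bigr).$$
Since $0\le U_1-U_2\le U_1$, this has the same sign as the monotone function $-z_0U_1$. So it is tame, which proves the claim.

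By Lemma 7, eventually $u=\hat u$. Let $\omega$ be any belief.

- If $\omega P$ is short, then eventually $\Delta(\omega,\lambda)$ is the maximum of finitely many functions $(\beta^m\omega P^m-\omega)\hat u$ with $m\ge1$. Each is tame by the claim.
- If $\omega P$ is long, then $\Delta(\omega,\lambda)=-\omega u(\lambda)+o(|\lambda-\lambda^*|)$. This is tame because the slopes of $\omega u$ are at most $-1$.

So $\Delta(\omega,\cdot)$ is tame on both sides of every point. Lemma 1(3) and compactness complete the proof. ∎

## Appendix F: Proofs of Theorem 3(2) and Theorem 4

### A. A Common Construction

We use the inner-product notation of Appendix B. Suppose we are given exponents $\theta_1>\dots>\theta_{K-1}=0$, and positive probability vectors $\pi$ and $\bar\omega=\pi+\bar k$ with
$$\bar\omega_{K-1}/\pi_{K-1}<\bar\omega_0/\pi_0<1.\tag{11}$$
Summation by parts gives $\bar kf=\sum_{i\le K-2}(\bar k_0+\dots+\bar k_i)(f_i-f_{i+1})$. The first coefficient is negative and the last is positive. So there is a strictly decreasing $f$ with $\bar kf=0$. After adding a constant, we also have $\pi f=0$.

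For small $\mu>0$, put $v_s=-\mu^{\theta_s}$ for $s\ge1$, and choose $v_0>0$ so that $\pi v=0$. Then $v$ is strictly decreasing. As $\mu\to0$,
$$v\to(\pi_{K-1}/\pi_0,0,\dots,0,-1)^\top,\qquad \langle f,v\rangle\to\pi_{K-1}(f_0-f_{K-1})>0 .$$
Define
$$P^0=P^1=\mathbf 1\pi+\mu\frac{vf^\dagger}{\langle f,v\rangle},\qquad \rho=\frac{\|f\|^2}{\langle f,v\rangle}.$$
The number $\rho$ has a positive finite limit. The rows sum to one and equal $\pi+O(\mu)$. The minors are $\pi_j\pi_{j'}\mu(v_{i'}-v_i)(f_{j'}-f_j)/\langle f,v\rangle>0$. Also, for $n\ge0$,
$$P^{n+1}f=\rho\mu^{n+1}v,\qquad \Gamma_sP^nf=\rho\mu^{n+1}v_s.\tag{12}$$

Take $g$ from (4), so that $g=f+O(\mu)$. Set $r^0=-2g$ and $r^1=-g$. Since $P^0=P^1$ and $d=-g$, the arm has $u(0)=f$. As $\mu\to0$, the margin $m_d$ has a positive limit and $L_R$ stays bounded, while $D_\Gamma$, $c$ and $d_{01}$ tend to zero. So for small $\mu$, Assumptions 1 and 2, the bound $d_{01}<\varepsilon$ and the row condition of Lemma 4 all hold with strict inequalities.

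Let $\omega$ be the solution closest to $\bar\omega$, in Euclidean distance, of the linear equations
$$\omega\mathbf 1=1,\qquad k_0(\omega)=\bar k_0,\qquad \omega(I-\beta P)f=0.\tag{13}$$
These equations prescribe the products of $\omega(I-\beta P)$ with the linearly independent vectors $\mathbf 1$, $e_0$ and $f$. They therefore have full rank, and $\omega$ depends continuously on their coefficients. At $\mu=0$ they are solved by $\bar\omega$. Hence $\omega\to\bar\omega$ and $k\to\bar k$.

For small $\mu$, the belief $\omega$ is interior, and $\omega v>0$ by (11). By (12), at subsidy $0$ activation is strictly optimal at $\Gamma_0$ and at $\omega P$, and $U_s(0)=0$ for $s\ge1$. The last equation of (13) then says that $\Delta(\omega,0)=0$. Thus (5) holds with $\lambda^*=0$.

We will use the following limit. For $t\notin\mathbb Z$,
$$\max_{j\in\mathbb Z}\beta^j(1-\rho\mu^{j-t})\longrightarrow\beta^{\lceil t\rceil}\qquad(\mu\to0).\tag{14}$$
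Indeed, the terms with $j<t$ are negative for small $\mu$. The others are at most $\beta^{\lceil t\rceil}$, and the term $j=\lceil t\rceil$ converges to this value. If $t>0$, the same limit holds for the maximum over $j\ge0$.

### B. Proof of Theorem 3(2)

We have $\kappa<1$ and $1+\beta(1-\kappa)=2\beta$. Since $2\beta^J>1$, we can choose $q\in(0,1-\kappa)$ and $\alpha$ with
$$1<\alpha<\beta^{J-1}(1+\beta q).$$
Put $p=\kappa/(1-\alpha\beta^N)$. As $N\to\infty$, we have $p\to\kappa$ and $(1-\beta)/p\to\beta$. Fix $N\ge1$ so large that $0<p<1-q$ and $\alpha<\beta^{J-1}(1+(1-\beta)q/p)$. Since $p-\kappa=\alpha p\beta^N$,
$$p\beta^n<p-\kappa<\beta^n\bigl(p+(1-\beta)q\bigr),\qquad N\le n\le N+J-1.\tag{15}$$

Use the construction with $K=3$, $\theta_1=1/2$ and $\bar k=(-p,p+q,-q)$. Take $\pi_0\in(p,1-q)$ and $\pi_2$ slightly above $q$. Then $\pi$ and $\bar\omega$ are positive, and (11) holds.

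Fix $t>1/2$ with $2t\notin\mathbb Z$, and let $\lambda=-\mu^{1+t}$. Write $u(\lambda)=f+\mu^{1+t}b$, where the entries of $b$ lie in $[1,1/(1-\beta)]$. Uniformly in $n$, we have $\Gamma_sP^nb=\pi b+O(\mu)$. By (12), for $s=1,2$,
$$\frac{U_s(\lambda)}{\mu^{1+t}\,\pi b}=\max_{n\ge0}\beta^n\Bigl(1+O(\mu)-\frac{\rho}{\pi b}\mu^{n+\theta_s-t}\Bigr).$$
The factor $\rho/(\pi b)$ stays bounded away from $0$ and $\infty$. So the argument for (14) gives the limit $\beta^{\lceil t-\theta_s\rceil}$. Substituting in (5),
$$\frac{\Delta(\omega,-\mu^{1+t})}{\beta\mu^{1+t}\,\pi b}\longrightarrow p-\kappa-(p+q)\beta^{\lceil t-1/2\rceil}+q\beta^{\lceil t\rceil}.$$
By (15), for each $n=N,\dots,N+J-1$ this limit is positive at $t=n-\frac14$ and negative at $t=n+\frac14$. For small $\mu$, all $2J$ signs hold at once. The subsidy $-\mu^{1+t}$ increases with $t$, so $\omega$ has at least $J$ reversals. ∎

### C. Proof of Theorem 4

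**Step 1: A base arm.** Let $K=4$. Choose a positive $\pi$ with $\pi_0>\kappa$, and choose $q$ with $\kappa/\pi_0<q/\pi_3<1$. Let $\theta=m+\frac12$ for a positive integer $m$. Define $\eta>0$ and $C>0$ by
$$C=\kappa+\eta+(1-\beta)q,\qquad \eta=\beta^\theta C .$$
Take $m$ so large that $\eta<\pi_1$. Use the construction with
$$\bar k=(-\kappa,-\eta,\kappa+\eta+q,-q),\qquad(\theta_1,\theta_2,\theta_3)=(1+\theta,1,0).$$
Then $\bar\omega$ is positive, (11) holds, and $\bar k_2+\beta\bar k_3=C$.

By (12), Lemma 2 applies to $s=1,2,3$ with $A_s=\rho\mu^{1+\theta_s}$. Since $k_0=-\kappa$, equation (5) gives
$$(\beta\mu)^{-N}\Delta(\omega,\lambda_N(x))\longrightarrow-\beta\psi(x),\qquad\psi(x)=\sum_{s=1}^3k_s\Phi(x,A_s).\tag{16}$$
For $t=\pm\frac14$, (14) shows that, as $\mu\to0$,
$$\frac{\psi(\mu^{2+t})}{\mu^{2+t}}\longrightarrow\sum_{s=1}^3\bar k_s\beta^{\lceil t+1-\theta_s\rceil}=C\bigl(\beta^{\lceil t\rceil}-\beta^{1/2}\bigr).$$
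This is positive for $t=-\frac14$ and negative for $t=\frac14$. Fix a sufficiently small $\mu$ and points $x_\pm$ with $\psi(x_+)>0>\psi(x_-)$. By (16), the belief $\omega$ has infinitely many reversals.

**Step 2: Perturbation.** Now vary $P^0$, $P^1$, $r^0$ and $r^1$ independently in a small neighborhood of the base arm, keeping the matrices stochastic. Assumptions 1 and 2, the bound on $d_{01}$ and the row condition of Lemma 4 persist, because they held strictly. We reuse the same symbols for the perturbed quantities.

The matrix $P$ stays positive, so its stationary distribution $\pi$ varies continuously. The function $\pi u(\lambda)$ has slopes at most $-1$. It therefore has a unique zero $\lambda^*$, and both $\lambda^*$ and $f=u(\lambda^*)$ vary continuously.

The base matrix has eigenvalues $1,\mu,0,0$. A nearby matrix has a simple real eigenvalue close to the second of these, again written $\mu$, with a continuously varying spectral projection $E$. Its last two eigenvalues have modulus below $\mu/4$. Since $\pi f=0$, integrating the resolvent over the circle of radius $\mu/2$ gives
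$$P^nf=\mu^n\bigl(Ef+O(2^{-n})\bigr),$$
uniformly in the neighborhood. Hence $\mu^{-n}\Gamma_sP^nf$ is continuous in the arm, uniformly in $n$. For the base arm and $s\ge1$, it equals $-A_s<0$ for every $n$. So the hypotheses of Lemma 2 persist, with $A_s=-\Gamma_sEf$, and $U_s(\lambda^*)=0$ for $s\ge1$.

Define $\omega$ by (13). It varies continuously and remains interior. By continuity, activation remains strictly optimal at $\Gamma_0$ and at $\omega P$ for the subsidy $\lambda^*$. Thus $\Delta(\omega,\lambda^*)=0$, and Lemmas 2 and 4 again give (16).

Finally, $\psi(x_+)$ and $\psi(x_-)$ vary continuously and keep their signs. Every arm in the neighborhood therefore has a belief with infinitely many reversals. ∎
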